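# Tight bounds on the local minima of strategy optimization under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The workload factorization mechanism answers linear queries under $\epsilon$-local differential privacy. It selects its strategy matrix by local search on a non-convex objective. We determine, up to universal constants, how bad a local minimum of this objective can be. For a workload of rank $r$, every local minimum is within a factor $48re^{2\epsilon}$ of optimal in average-case variance, and within $48re^{3\epsilon}$ in worst-case variance. For every $\epsilon>0$ and $r\ge11$ we construct a workload that attains both orders, however many rows are added to the strategy. On $n$ user types, strict local minima that lose a factor $\Omega(ne^\epsilon)$ still occur with $n(n-1)/2$ rows, while with $n(n+1)/2$ rows every strict local minimum is global. These results describe the objective. We do not prove that the published algorithm reaches a bad minimum from its default initialization.

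## 1 Introduction

Under local differential privacy (LDP), users randomize their own records before reporting them. The best way to randomize depends on the queries that the analyst wants to answer. McKenna, Maity, Mazumdar and Miklau [1] turn this choice into an optimization problem over strategy matrices, and attack it with projected gradient descent.

Their method performs well in experiments, but the objective is not convex and no approximation guarantee is given. The method also minimizes average-case variance as a stand-in for worst-case variance. In this paper we ask what local optimality guarantees for each of the two measures.

One would expect the guarantee to weaken with the dimension of the workload. It also weakens rapidly as privacy is *relaxed*. For large $\epsilon$, a local minimum can have exponentially more variance than a good strategy that uses a budget of only $1$.

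**Contributions.**

- We bound the error of every local minimum, and of every stationary point, for all workloads, budgets and strategy sizes. To our knowledge this is the first approximation guarantee for local solutions of this problem (Section 3).
- We match both bounds up to a universal constant, simultaneously in the rank $r\ge11$ and in $\epsilon$. The Histogram workload already loses a factor $\Omega(ne^\epsilon)$ (Section 4).
- We locate, to within an additive $n$, the number of rows beyond which no suboptimal strict local minimum exists (Section 5.1).
- We give a counting workload with $e^\epsilon=\sqrt n-1$ for which almost every vertex of the feasible set is a local minimum losing a factor $\Omega(\sqrt n/\log n)$. This result holds the row lower bounds fixed and uses about $n^5$ rows (Section 5.2).

Longer proofs are deferred to Appendix A.

## 2 Background and Problem Setup

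### 2.1 Workloads and Strategies

A workload $W$ has one column $w_u$ for each of $n$ user types. An $\epsilon$-LDP *strategy* is an $m\times n$ matrix $Q$ whose columns sum to one and whose rows lie in the cone
$$\mathcal C=\{q\ge0: q_u\le e^\epsilon q_{u'}\text{ for all }u,u'\}.$$
A user of type $u$ reports $o$ with probability $Q_{ou}$. Given a *factorization* $W=VQ$, the analyst adds up the columns $v_o$ of $V$ named by the reports. The estimate is unbiased, and a user of type $u$ contributes variance $\sum_oQ_{ou}\|v_o-w_u\|^2$. We write $L_{avg}$ and $L_{worst}$ for the mean and maximum of this quantity over $u$.

We use two benchmarks:

- $\mathrm{OPT}$ is the infimum of $L_{avg}$ over factorizations with any number of rows.
- $\overline{\mathrm{OPT}}$ is the infimum of $L_{worst}$ over factorizations with at most $4n$ rows, the default size in [1].

Since $\mathrm{OPT}\le\overline{\mathrm{OPT}}$, we state upper bounds against the first and lower bounds against the second.

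Throughout, $a=e^\epsilon-1$, and $c$ denotes a positive universal constant. Let $U$ be a uniform type and $O$ its report. Let $\mu_o=\Pr[O=o]$, and let $\pi_o$ be row $o$ normalized to sum to one, which is the law of $U$ given $O=o$. Define
$$S=\mathbb E\|v_O\|^2=L_{avg}+\mathbb E\|w_U\|^2 .$$
Translating all columns of $W$ and $V$ by a common vector changes no variance. We may therefore *center* the workload, so that $\mathbb E w_U=0$.

### 2.2 Local Minima

**Problem 2.1 (Strategy optimization [1, Problem 3.12]).** *Among strategies with $m$ rows that admit a factorization of $W$, minimize*
$$L(Q)=\operatorname{tr}(WX^\dagger W^T),\qquad X=Q^T\operatorname{Diag}(Q\mathbf 1)^\dagger Q .$$

As in [1], each $Q$ is paired with the $V$ that minimizes $L_{avg}$. Then $L(Q)=nL_{avg}(Q)+\|W\|_F^2$. A *local minimum* is a feasible $Q$ with no better feasible strategy nearby. It is *strict* if all other nearby feasible strategies are worse.

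The formulation in [1] has auxiliary variables $z_o$ with $z_o\le Q_{ou}\le e^\epsilon z_o$. They do not change the local minima, because $z_o$ can follow a change in $Q$ continuously by being clipped to its feasible interval.

## 3 A Guarantee for Every Local Minimum

The objective need not be differentiable when $Q$ is rank deficient, so we state the first-order conditions with multipliers. Given vectors $\lambda_u$ and scalars $\nu_u$, define the *gain* of an entry as
$$g_{ou}=2\langle v_o,\lambda_u\rangle-\|v_o\|^2-\nu_u .$$

**Proposition 3.1 (Stationarity).** *At every local minimum there are $\lambda,\nu$ such that each nonzero row $o$ satisfies*

- *(K1)* $v_o=\mathbb E[\lambda_U\mid O=o]$;
- *(K2)* $\|v_o\|^2=\mathbb E[\nu_U\mid O=o]$;
- *(K3)* $\sum_uq_ug_{ou}\le0$ *for all* $q\in\mathcal C$.

We call any factorization with such multipliers *stationary*. Given (K1), condition (K2) is equivalent to $\sum_uQ_{ou}g_{ou}=0$.

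**Theorem 3.2 (Upper bound).** *Let $W$ have rank at most $r$, and let $\epsilon>0$ and $m$ be arbitrary. Every stationary factorization, and hence every local minimum, satisfies*
$$L_{avg}\le48\,r\,e^{2\epsilon}\,\mathrm{OPT},\qquad L_{worst}\le48\,r\,e^{3\epsilon}\,\mathrm{OPT}.$$

The bound does not depend on the number of types or on the conditioning of $W$. One factor $e^\epsilon$ comes from allowing a few very long reconstruction vectors. A second comes from the comparison with the best strategy, and a third from passing to the worst case. We show next that all three losses can occur together with the factor $r$.

## 4 Matching Examples

### 4.1 Certifying a Local Minimum

A strategy is *two-level* if each row has the form $z_o(\mathbf 1+a\mathbf 1_{T_o})$, with $z_o>0$ and $T_o$ a nonempty proper set of types.

**Proposition 4.1 (Certificate).** *Let $W=VQ$ with $Q$ two-level. Suppose that (K1) and (K2) hold, that $g_{ou}>0$ for $u\in T_o$, and that $g_{ou}<0$ for $u\notin T_o$. Then $V$ is optimal for $Q$, and $Q$ is a local minimum. Any nearby strategy with the same objective has the same normalized rows and the same optimal $V$.*

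Splitting a row into positive multiples of itself preserves the hypotheses. One certificate therefore gives a local minimum for every larger $m$. We use the proposition in reverse: we choose $Q$ and $\lambda$, define $V$ by (K1), and take $W=VQ$.

**Example 4.2 (Regular set systems).** Suppose all sets $T_o$ have the same size, all $z_o$ are equal, and each type lies in equally many sets. Let $P=I-\mathbf 1\mathbf 1^T/n$ and $\lambda_u=Pe_u$. Then $v_o=P\pi_o$. Take each $\nu_u$ to be the common value of $\|v_o\|^2$. The gain is
$$g_{ou}=2\big(\pi_o(u)-\|\pi_o\|^2\big).$$
It has the required signs, since $\|\pi_o\|^2$ lies strictly between the two values of $\pi_o$.

If we use all sets of a given size, symmetry makes $VQ$ a positive multiple of $P$, the centered Histogram workload. Thus Randomized Response, and Subset Selection [7] with *any* proper subset size, are local minima for Histogram at every budget. Complements of singletons give the following bound.

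**Theorem 4.3 (Histogram).** *Let $n\ge9$, $\epsilon>0$ and $m\ge4n$. For $W=I_n$ there is a local minimum with $L_{avg}\ge c\,n\,e^\epsilon\,\overline{\mathrm{OPT}}$.*

### 4.2 The Worst Case

**Theorem 4.4 (Lower bound).** *For every $\epsilon>0$ and $r\ge11$, there is a workload of rank at most $r$ on $n=O(re^\epsilon)$ types with the following property. For every $m\ge4n$, Problem 2.1 has a local minimum with*
$$L_{avg}\ge c\,r\,e^{2\epsilon}\,\overline{\mathrm{OPT}},\qquad L_{worst}\ge c\,r\,e^{3\epsilon}\,\overline{\mathrm{OPT}}.$$

For large $\epsilon$, the workload consists of five centered histograms and six queries of negligible weight. Most users send an informative report with probability only $\Theta(e^{-\epsilon})$, while a few rare types send one almost always. The six light queries lock these probabilities together. They contribute almost nothing to the error, but they must still be answered without bias, and this blocks every small improvement.

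On the same workload, a strategy with budget $1$ has average-case variance smaller by a factor $\Omega(re^\epsilon)$. The local minima in this construction are rank deficient. Because they have repeated rows, they are not strict.

## 5 Larger and Random Strategies

### 5.1 Impact of the Number of Rows

A minimum with repeated rows can be left by a long move at constant objective, which merges two copies and frees a row. Strict minima offer no such exit. Ruling them out takes quadratically many rows.

**Theorem 5.1 (Strict minima).** *Let $\epsilon>0$.*

*(a) Let $A$ be the adjacency matrix of a $\Delta$-regular graph on $n$ vertices, with $8\le\Delta\le n-1$. For $W=I+A/\Delta$ and $m=\Delta n/2$, there is a strict local minimum with $L_{avg}\ge c\,n\,e^\epsilon\,\overline{\mathrm{OPT}}$.*

*(b) Let $W$ be arbitrary and $m\ge n(n+1)/2$. Every feasible strategy is joined to one attaining $\mathrm{OPT}$ by a continuous feasible path along which $L$ never increases. In particular, every strict local minimum is global.*

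Taking $\Delta=8$ gives $m=4n$. The complete graph gives $m=n(n-1)/2$, and its centered workload is a multiple of the centered Histogram.

### 5.2 Random Vertices

Fix every $z_o$ at $z=(1+e^{-\epsilon})/(2m)$, which for $m=4n$ is the starting value in [1]. Let $\mathcal B$ be the polytope of strategies with all entries in $[z,e^\epsilon z]$.

For a prime $s$, take the $n=s^2$ points of $\mathbb F_s^2$ as types. Choose $d\le s$ directions, and let $W$ count the users on each of the $ds$ lines in these directions.

**Theorem 5.2 (Almost every vertex is bad).** *Let $e^\epsilon=s-1$, and let $m$ be a multiple of $ds$ with $n^5\le m\le e^{d/2000}$. As $s\to\infty$, a uniformly random vertex $Q$ of $\mathcal B$ has the following properties with probability $1-o(1)$.*

1. *It is a strict local minimum of $L$ over $\mathcal B$. A gradient step of any size, followed by projection onto $\mathcal B$, returns $Q$.*
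2. *Every feasible strategy whose rows are multiples of rows of $Q$ has $L_{avg}\ge ds$.*

*For large $s$, some vertex of $\mathcal B$ admits a factorization with $L_{worst}\le5d^2$.*

Taking $d=\Theta(\log n)$ gives a ratio of $\Omega(\sqrt n/\log n)$. Neither updating $Q$ alone nor reweighting its rows alone removes this gap. The theorem does not cover the two kinds of update interleaved.

## 6 Related Work

The closest work is [1], which poses Problem 2.1 and studies its sensitivity to initialization experimentally. Its theoretical results compare $L_{worst}$ with $L_{avg}$ and bound the global optimum from below.

Edmonds, Nikolov and Ullman [3] and Nikolov and Tang [4] relate optimal error at small budgets to factorization norms, which are computable by convex programming. Step 3 of our proof of Theorem 3.2 extracts a factorization from an unbiased mechanism through a $\chi^2$ bound, in the spirit of [4]. Two-level strategies are the staircase mechanisms of Kairouz, Oh and Viswanath [5]. The geometry of the feasible set is studied in [6, 9], the exact Histogram optimum in [8], and hardness for hypothesis-testing utilities in [10]. We know of no earlier bounds on the local minima of Problem 2.1.

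Several of our ideas have precedents in other optimization problems. Mei et al. [11] prove approximation guarantees for local optima of low-rank semidefinite programs. Waldspurger and Waters [12] design an objective around a prescribed bad critical point. Proposition 4.1 is a local form of the equivalence theorem of optimal design [14]. Theorem 5.1(b) adapts the dimension-counting argument of Venturi, Bandeira and Bruna [13] for wide neural networks.

## 7 Conclusion

Local optimality in strategy optimization guarantees a factor $\Theta(re^{2\epsilon})$ in average-case variance and $\Theta(re^{3\epsilon})$ in worst-case variance, for $r\ge11$. A better guarantee must use something more, such as the initialization or non-local moves. It remains open whether the algorithm of [1], with $4n$ rows and its random start, has such a guarantee.

## Appendix A: Missing Proofs

### Proof of Proposition 3.1

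Delete the zero rows and center $W$. The conditions are invariant under translation, with $\lambda$ translated and $\nu$ adjusted accordingly. Work in the span of the $w_u$, which contains the optimal $v_o$. The pair $(V,Q)$ locally minimizes $\sum Q_{ou}\|v_o\|^2$ subject to $VQ=W$, with $Q$ in the strategy polytope.

We use the Fritz John rule [15, Theorem 6.1.1]. At a local minimum of a smooth problem with equality constraints over a closed convex set, some nonzero combination of the objective (with weight $\theta\ge0$) and the constraints is first-order stationary over that set. Here it gives $(\theta,\lambda)\ne0$ such that
$$\theta v_o\sum_uQ_{ou}=\sum_uQ_{ou}\lambda_u,$$
and such that $Q$ maximizes
$$F(Q')=\sum_{o,u}Q'_{ou}\big(2\langle v_o,\lambda_u\rangle-\theta\|v_o\|^2\big)$$
over strategies $Q'$.

Suppose $\theta=0$. Then $F(Q)=0$ and $\sum_u\lambda_u=0$, so $F$ also vanishes at the uniform matrix. That matrix is interior to the polytope, relative to the matrices with unit column sums. Hence $F$ is constant on those matrices, and $\langle v_o-v_{o'},\lambda_u\rangle=0$ for all $o,o',u$. The differences $v_o-v_{o'}$ span the space, so $\lambda=0$, a contradiction.

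We may thus take $\theta=1$, which gives (K1). Linear programming duality for the column sums gives $\nu$ such that $Q$ maximizes $\sum Q'_{ou}g_{ou}$ over all matrices with rows in $\mathcal C$. A finite maximum of a linear function on a cone is zero. This gives (K2) and (K3). ∎

### Proof of Theorem 3.2

Center $W$, ignore zero rows, and assume $S>0$. By (K1) and (K2),
$$\mathbb E\lambda_U=\mathbb Ev_O=0,\qquad \mathbb E\nu_U=S,\qquad \Sigma:=\mathbb E\,v_Ov_O^T=\mathbb E\,\lambda_Uw_U^T .$$

*Step 1: the reconstruction vectors are bounded.* We have $\sum_o\mu_og_{ou}=-S-\nu_u$. So (K3) implies
$$\sum_uq_u(\nu_u+S)\ge0\quad\text{for all }q\in\mathcal C.$$
Fix $o$ and let $y=\min_u\pi_o(u)\le1/n$. The vector $q=(1+e^\epsilon)y\mathbf 1-\pi_o$ has entries in $[y,e^\epsilon y]$, so it lies in $\mathcal C$. With (K2), this gives $\|v_o\|^2+S\le2(1+e^\epsilon)S$. Therefore
$$\rho^2:=\max_o\|v_o\|^2\le3e^\epsilon S.\tag{1}$$

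*Step 2: the gains are small on average.* Let $G_o^+$ and $G_o^-$ be the averages over $u$ of the positive and negative parts of $g_{ou}$. Then $G_o^--G_o^+=\|v_o\|^2+S$. Apply (K3) with $q_u=e^\epsilon$ where $g_{ou}>0$ and $q_u=1$ elsewhere. This gives $e^\epsilon G_o^+\le G_o^-$, and so
$$G_o^++G_o^-\le\coth(\epsilon/2)\,(\|v_o\|^2+S).$$
Define
$$b_u=\sum_o\mu_og_{ou}v_o=2\Sigma\lambda_u-\mathbb E\big[\|v_O\|^2v_O\big].$$
The two expressions for $b_u$ give, respectively,
$$\mathbb E\|b_U\|\le2\rho S\coth(\epsilon/2),\qquad \mathbb E\,b_Uw_U^T=2\Sigma^2.\tag{2}$$

*Step 3: comparison.* Let $W=V^*Q^*$ have average-case variance $L^*$. We may remove zero rows and project the columns of $V^*$ onto the span of the $w_u$. Choose a type $u_0$ with variance at most $L^*$, and set $p_o=Q^*_{ou_0}>0$.

Let $B$ have columns $\sqrt{p_o}\,(v_o^*-w_{u_0})$, and let $\xi_u$ have entries $(Q^*_{ou}-p_o)/\sqrt{p_o}$. Then $B\xi_u=w_u-w_{u_0}$, so
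$$w_u=B(\xi_u-\mathbb E\xi_U).$$
The matrix $B$ has rank at most $r$ and $\|B\|_F^2\le L^*$, so its nuclear norm satisfies $\|B\|_*\le\sqrt{rL^*}$. Also, $\|\xi_u\|^2$ is the variance of a mean-one variable with values in $[e^{-\epsilon},e^\epsilon]$. Hence
$$\|\xi_u\|^2\le(e^\epsilon-1)(1-e^{-\epsilon})=4\sinh^2(\epsilon/2).$$

By (2), $\Sigma^2=CB^T$, where
$$C=\tfrac12\mathbb E\,b_U(\xi_U-\mathbb E\xi_U)^T,\qquad \|C\|_*\le4\rho S\cosh(\epsilon/2).$$
Horn's singular value inequality [16, Theorem 3.3.14] states that $\sum_i\sigma_i(CB^T)^{1/2}\le\sum_i(\sigma_i(C)\sigma_i(B))^{1/2}$. With Cauchy–Schwarz, it yields
$$S^2=(\operatorname{tr}\Sigma)^2\le\|C\|_*\|B\|_*\le4\rho S\cosh(\epsilon/2)\sqrt{rL^*}.$$
Using (1) and $\cosh^2(\epsilon/2)\le e^\epsilon$, we obtain $S\le48re^{2\epsilon}L^*$. Finally $L_{avg}\le S$, and $Q_{ou}\le e^\epsilon\mu_o$ gives $L_{worst}\le e^\epsilon S$. ∎

### Proof of Proposition 4.1

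On the polytope of probability vectors in $\mathcal C$, define $\phi(\pi)=\|\mathbb E_\pi\lambda\|^2-\mathbb E_\pi\nu$. For each $o$,
$$\phi(\pi)=\sum_u\pi(u)g_{ou}+\|\mathbb E_\pi\lambda-v_o\|^2 .$$
With $y=\min_u\pi(u)$, the sign conditions give
$$\sum_u\pi(u)g_{ou}\le y\sum_u(1+a\mathbf 1_{T_o}(u))\,g_{ou}=0,$$
with equality only at $\pi=\pi_o$. A linear function with a unique maximizer on a polytope decreases at least linearly in the distance from that point. The other term is $O(\|\pi-\pi_o\|^2)$. Hence $\phi(\pi_o)=0$, and $\phi<0$ on a punctured neighborhood of $\pi_o$.

Let $W=V'Q'$ be any factorization, and mark its quantities with primes. Put $\hat v_o=\mathbb E'[\lambda_U\mid O=o]$. Then
$$\mathbb E'\langle v'_O,\hat v_O\rangle=\mathbb E\langle w_U,\lambda_U\rangle=S,\qquad \mathbb E'\|\hat v_O\|^2=\mathbb E'\phi(\pi'_O)+S.$$
Expanding the square gives
$$S'=S+\mathbb E'\|v'_O-\hat v_O\|^2-\mathbb E'\phi(\pi'_O).$$
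If $Q'$ is near $Q$, each $\pi'_o$ is near $\pi_o$, so $S'\ge S$. Equality requires $\pi'_o=\pi_o$ and $v'_o=\hat v_o=v_o$ for every $o$. ∎

### A comparison strategy

The following is the Hadamard response of Acharya, Sun and Zhang [2]. We include the calculation in the form we need.

**Lemma A.1.** *For $n\ge2$ and $\epsilon>0$, the workload $I_n$ has a factorization with at most $4n$ rows and $L_{worst}\le75ne^\epsilon/a^2$.*

*Proof.* Let $K$ be the least power of two with $K-1\ge n/\max(a,1)$. Split the types into $B=\lceil n/(K-1)\rceil$ blocks of size at most $K-1$. Within each block, assign distinct nonconstant columns of the Sylvester Hadamard matrix of order $K$ to the types. This gives $BK\le4n$ row vectors $h_o$, each equal to $\pm1$ on its block and $0$ elsewhere.

Use equal $z_o$, with $T_o=\{u:h_o(u)=1\}$ and $v_o=(1+2B/a)h_o$. Since $\sum_oh_o=0$ and $\sum_{o:u\in T_o}h_o=(K/2)e_u$, this factorizes $I_n$. Its variance is at most $(K-1)(1+2B/a)^2-1$.

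- If $a\ge n$, then $K=2$ and $B=n$, giving at most $8n/a$.
- If $1\le a<n$, then $K-1\le3n/a$ and $B\le2a$, giving at most $75n/a$.
- If $a<1$, then $K\le2n$ and $B=1$, giving at most $18n/a^2$. ∎

### Proof of Theorems 4.3 and 5.1(a)

Let $F$ range over the singletons, in which case $l=1$, $\Delta=1$ and $A=0$, or over the edges of the graph, in which case $l=2$. Apply Example 4.2 with $T_F$ the complement of $F$. With $Z=ne^\epsilon-la$, row $F$ is
$$\frac{l}{\Delta Z}\,(e^\epsilon\mathbf 1-a\mathbf 1_F).$$
Scale $\lambda$ by $Z^2/(la^2)$ and $\nu$ by the square of this factor. Then
$$v_F=-\frac Z{la}P\mathbf 1_F,\qquad VQ=P(I+A/\Delta),\qquad S=\frac{Z^2(1-l/n)}{la^2}.$$
Thus $VQ$ is the centered workload, and $Q$ is a local minimum. For Theorem 4.3, split rows until there are $m$.

Since $Z\ge(n-2)e^\epsilon$, $n\ge9$ and $\|w_u\|^2\le2$, we have $L_{avg}\ge n^2e^{2\epsilon}/(5a^2)$. The workload has operator norm at most $2$, so Lemma A.1 gives $\overline{\mathrm{OPT}}\le300ne^\epsilon/a^2$. This proves the ratio.

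For strictness, take $l=2$. By Proposition 4.1, a nearby strategy with equal objective has the same $V$, and differs in row $F$ by $\delta_F(e^\epsilon\mathbf 1-a\mathbf 1_F)$ for some scalar $\delta_F$. The column sums force $\sum_F\delta_F=0$, and then $\sum_F\delta_F\mathbf 1_F=0$. The equation $VQ'=VQ$ now reduces to $\sum_F\delta_F\mathbf 1_F\mathbf 1_F^T=0$. Its off-diagonal entries give $\delta_F=0$ for every edge. ∎

### Proof of Theorem 4.4

If $a<100$, use Theorem 4.3 with $n=r$ and decrease $c$. Otherwise set
$$k=\lfloor(r-1)/5\rfloor\ge2,\qquad J=\lfloor a/50\rfloor\ge2 .$$

*The strategy.* There are $5kJ$ *common* types $(h,i,j)\in[5]\times[k]\times[J]$. Each group $h\in[5]$ also has $k-1$ *rare* types. The rows are as follows.

- Row $0$ has $z_0=(kJ-k+1)z$, and $T_0$ is the set of common types.
- Row $(h,i,j)$ has weight $z$. Its set consists of the rare types of group $h$ and the types $(h,i',j)$ with $i'\ne i$.

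Every type lies in sets of total weight $kJz$, so one choice of $z$ normalizes all columns. It satisfies
$$\frac1{a+6}\le kJz\le\frac1{a+5}.$$
Put $b=2+n/(a(k-1))$. Since $n/(k-1)\le10J+5\le a/4$, we have $2<b\le9/4$.

*The multipliers.* In mutually orthogonal spaces, choose the following families of unit vectors, each summing to zero:

- for each $h$, a regular simplex $x_{h1},\dots,x_{hk}$, with inner products $-1/(k-1)$;
- a regular simplex $y_1,\dots,y_5$, with inner products $-1/4$;
- equally spaced points $\omega_1,\dots,\omega_J$ on a circle.

They span at most $5k+1\le r$ dimensions. For a small $\eta>0$ and a scalar $t$ chosen below, set
$$\lambda_{(h,i,j)}=-b(k-1)x_{hi}-\frac t\eta y_h+\eta b\,\omega_j,\qquad \lambda_{\text{rare},h}=\Big(\frac t\eta+\eta b\Big)y_h .$$
These vectors sum to zero over the common types, and also over the rare types. So (K1) gives $v_0=0$ and, for the other rows,
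$$v_{(h,i,j)}=\frac1{b(k-1)}\sum_{u\in T_{(h,i,j)}}\lambda_u=x_{hi}+\eta y_h+\eta\omega_j .$$

Let $\nu_u=\gamma$ on rare types and $\nu_u=-\sigma\gamma$ on common types, where $\sigma=(k-1)/(e^\epsilon kJ)<1/200$. Then (K2) holds for row $0$. Given any other report, the type is rare with probability $\beta=(1+5/a)/b\ge4/9$. So (K2) holds for those rows if we take
$$\gamma=\frac{1+2\eta^2}{\beta-\sigma(1-\beta)} .$$
For small $\eta$ we have $0<\gamma<3$, and hence $\sigma\gamma<0.015$.

*The signs.* Row $0$ has gains $-\nu_u$, which have the required signs. Row $(h,i,j)$ has, at the common type $(h',i',j')$, the gain
$$-2b(k-1)\langle x_{hi},x_{h'i'}\rangle-2t\langle y_h,y_{h'}\rangle+2\eta^2b\langle\omega_j,\omega_{j'}\rangle-1-2\eta^2+\sigma\gamma .$$
Choose
$$2t=2b-1-2\eta^2+\sigma\gamma+2\eta^2b\cos(\pi/J).$$
When $h'=h$ and $i'\ne i$, the gain becomes
$$2\eta^2b\big(\langle\omega_j,\omega_{j'}\rangle-\cos(\pi/J)\big).$$
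This is positive for $j'=j$ and negative otherwise, as required.

For the remaining types let $\eta\to0$, noting that $Q$ does not depend on $\eta$. In the limit $3\le2t\le3.52$, and the gains are:

| Type | Limiting gain |
|---|---|
| common, $h'=h$ and $i'=i$ | $-2bk<0$ |
| common, $h'\ne h$ | $t/2-1+\sigma\gamma<-0.1$ |
| rare, other group | $-t/2-1-\gamma<0$ |

Only the rare types of group $h$ remain, and they share one gain. Every other gain in the row has a nonpositive limit, and some limits are negative. Since $\sum_uQ_{ou}g_{ou}=0$, the remaining gain has a positive limit.

For small $\eta$, Proposition 4.1 therefore makes $Q$ a local minimum for $W=VQ$. It has $5kJ+1\le n$ rows, which we split until there are $m$.

*The variances.* The workload has columns
$$w_{(h,i,j)}=az\big(-x_{hi}+(k-1)\eta(y_h+\omega_j)\big),\qquad w_{\text{rare},h}=akJz\,\eta\,y_h .$$
As $\eta\to0$, the variance of a rare type tends to $(a+5)kJz>0.99$. That of a common type tends to
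$$5kJz+a(k-1)z-(az)^2\ge\frac5{a+6}>4e^{-\epsilon}.$$
So $L_{worst}\ge0.99$ and $L_{avg}\ge4e^{-\epsilon}$ for small $\eta$.

Write $W=W_0+\eta W_1$. The part $W_0$ is a linear image of a histogram on $5k+1$ classes, one for each pair $(h,i)$ and one for the rare types. The linear map has squared norm $(az)^2k/(k-1)\le2/(kJ)^2$. By Lemma A.1, $W_0$ can be answered with worst-case variance at most
$$\frac{150(5k+1)e^\epsilon}{(kJa)^2}=O\Big(\frac1{re^{3\epsilon}}\Big).$$

Run that strategy with probability $1-\eta$. With probability $\eta$, run Randomized Response on all $n$ types to estimate $\eta W_1$. Divide each estimate by its probability. This factorizes $W$ with at most $4(5k+1)+n\le4n$ rows, and the additional variance vanishes as $\eta\to0$. Hence $\overline{\mathrm{OPT}}=O(1/(re^{3\epsilon}))$ for small $\eta$, which proves the theorem.

The same comparison at budget $1$ has variance $O(1/(re^{2\epsilon}))$. This proves the remark after the theorem. ∎

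### Proof of Theorem 5.1(b)

A matrix with rows $\alpha_i\pi_i$ has $X=\sum_i\alpha_i\pi_i\pi_i^T$, and its vector of column sums is $X\mathbf 1$. The objective is
$$f(X)=\sup_\Lambda\big\{2\operatorname{tr}(\Lambda W^T)-\operatorname{tr}(\Lambda X\Lambda^T)\big\},$$
which is convex, lower semicontinuous, and finite exactly when $W$ can be factorized. The attainable $X$, over all numbers of rows, form the compact convex set
$$n\operatorname{conv}\{\pi\pi^T:\pi\in\mathcal C,\ \mathbf 1^T\pi=1\}\cap\{X:X\mathbf 1=\mathbf 1\}.$$
So a minimizer $X^*$ exists, and it comes from a strategy $Q^*$ with finitely many rows.

List the normalized nonzero rows of $Q$ and $Q^*$ as $\pi_i$, and consider the polytope
$$\Big\{(\alpha,t):\ \alpha\ge0,\ 0\le t\le1,\ \sum_i\alpha_i\pi_i\pi_i^T=(1-t)X+tX^*\Big\}.$$
Each point defines a feasible strategy. By convexity, its objective is nonincreasing in $t$.

Start at the point representing $Q$, and move to a vertex of the smallest face containing it. This keeps $t=0$ and introduces no new rows. Then follow edges that strictly increase $t$ until $t=1$, as in the simplex method.

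Suppose $j$ of the $\alpha_i$ are positive inside such an edge. Then $j+1$ free variables satisfy $n(n+1)/2$ equations with a one-dimensional solution set, so $j\le n(n+1)/2\le m$. Every entering row can therefore be placed in a row that is currently zero. This gives the required path. ∎

### Proof of Theorem 5.2

Here $a=s-2$. A vertex of $\mathcal B$ has rows $z(\mathbf 1+a\tau_o)$, with $\tau_o\in\{0,1\}^n$ and exactly $m/s$ ones in each column. The columns of a random vertex are independent, so each $\tau_o$ has independent Bernoulli$(1/s)$ entries.

Center $W$ and let $G=W^TW$. Then $G_{uu'}$ is the number of chosen lines through both $u$ and $u'$, minus $d/s$. Each direction contributes $s$ times the projection onto mean-zero functions that are constant on its lines. These projections are mutually orthogonal. Hence
$$G\mathbf 1=0,\qquad \|G\|=s,\qquad \sum_{u'}G_{uu'}^2\le ds.$$

*The rows.* In $(G\tau_o)_u=\sum_{u'}G_{uu'}(\tau_{ou'}-1/s)$, the terms with $u'\ne u$ are independent and centered. They are bounded by $1$ and have total variance at most $d$. By Bernstein's inequality, their sum exceeds $d/20$ in absolute value with probability at most $2e^{-d/820}$. By Chernoff's inequality, the number of ones $|\tau_o|$ lies outside $[0.9s,1.1s]$ with probability at most $2e^{-s/300}$.

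Put $\theta_o=a/(n+a|\tau_o|)$. By a union bound, with probability $1-o(1)$, all $o$ and $u$ satisfy
$$|(G\tau_o)_u-d\tau_{ou}|\le0.1d,\qquad |\tau_o|\in[0.9s,1.1s],\qquad \theta_o|\tau_o|\in[0.4,0.6].\tag{3}$$
In particular, $\theta_o\tau_o^TG\tau_o\in[0.36d,0.66d]$.

*The matrix $X$.* For a unit vector $x\perp\mathbf 1$,
$$x^TXx=za\sum_o\theta_o\langle\tau_o,x\rangle^2 ,$$
and each summand lies in $[0,1]$. Suppose first that all entries $\tau_{ou}$ are independent. By permutation symmetry, the mean $\kappa$ of a summand does not depend on $x$. Taking a trace gives
$$(n-1)\kappa=\mathbb E\big[\theta_o|\tau_o|(1-|\tau_o|/n)\big]\ge1/4 .$$
The sum thus has relative error above $1/n$ with probability at most $2e^{-m/(12n^3)}$.

Take a union bound over a $1/4$-net of size at most $9^n$. Then condition on the column sums. Each required sum is the mode of a binomial, so this event has probability at least $(m+1)^{-n}$. Since $m\ge n^5$, the failure probability is still $o(1)$.

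Therefore $X/(zam\kappa)$ is within $2/n$ of the identity on $\mathbf 1^\perp$. As $X\mathbf 1=\mathbf 1$, the matrix $X$ is invertible. Moreover $M=(zam\kappa)^2X^{-1}GX^{-1}$ satisfies $M\mathbf 1=0$ and $\|M-G\|=O(1/s)$.

*The gradient.* Differentiating shows that $-\partial L/\partial Q_{ou}$ is a positive multiple of
$$2(M\tau_o)_u-\theta_o\tau_o^TM\tau_o .$$
By (3), this is at least $1.14d-o(1)$ when $\tau_{ou}=1$, and at most $-0.16d+o(1)$ otherwise. So the negative gradient pushes every entry strictly against its bound, which proves claim 1. Centering changes the gradient only by a constant in each column, and the projection ignores such changes.

*The error.* By (3), $\|W\pi_o\|^2=\theta_o^2\tau_o^TG\tau_o\le0.44d/s$. Any factorization with these normalized rows satisfies
$$d(1-1/s)=\mathbb E\|w_U\|^2=\mathbb E\langle v_O,W\pi_O\rangle\le\sqrt{0.44\,Sd/s}.$$
For large $s$, this gives $S\ge2ds$ and $L_{avg}\ge ds$, which proves claim 2.

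Finally, take the indicator of each line as $\tau_o$ in $m/(ds)$ rows. This is a vertex of $\mathcal B$. Decode the line $\ell$ as
$$\frac{d(s+a)}a\Big(e_\ell-\frac{\mathbf 1}{ds}\Big).$$
The estimate has mean $w_u$, and its squared norm is at most $5d^2$ for large $s$. ∎
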